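# Topology for Weak-Signal Inference over Noisy Links: Ramanujan Graphs Lose a Factor of Two at Low Scheduled Power

Claude

*Autonomous unpublished manuscript*

**Abstract.** A network of $N$ sensors, each with at most $k\ge3$ neighbors, is to approach the error probability of a fusion center in a Gaussian test. The degree $k$ is fixed, and the signal is weak enough that this error probability stays constant as $N$ grows. The links add Gaussian noise, and the average transmit power is $P$. Protocols are either linear, or arbitrary subject to amplitude limits scheduled in advance. We show that, for every fixed $P>0$, the best topologies need $(1+o(1))\log_{k-1}N$ iterations, and we construct such topologies. The Laplacian eigenratio of every asymptotically optimal topology tends to zero. On every family of non-bipartite Ramanujan graphs, the leading constant tends to $2$ as $P\to0$. More generally, algebraic connectivity at least $k-\beta-(k-1)/\beta$, with $\sqrt{k-1}\le\beta<k-1$, forces asymptotically $\log_\beta N$ iterations in the low-power limit. This bound is sharp for integer $\beta$.

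## I. Introduction

This paper asks which communication graph lets a sensor network decide soonest when its links are noisy and its power is limited. We will see that good expansion, which speeds up noiseless consensus, slows the network down.

Kar, Aldosari, and Moura [1] reduced topology design for equal-weight consensus detection to maximizing the Laplacian eigenratio $\gamma=\lambda_2(L)/\lambda_N(L)$, and they proposed Ramanujan graphs. Ma, Tang, Wang, and Zheng [2] have since proved that large regular graphs cannot asymptotically beat the Ramanujan eigenratio. For noisy links, [1] bounds the variance of one particular iteration and optimizes its stopping time. That bound again favors a large $\gamma$.

Later work on noisy links also favors well-connected graphs. Random regular graphs are nearly optimal for steady-state robustness [3], and error exponents for streaming measurements are studied in [4]. Lower bounds on computation time have been given in terms of conductance [5], and of cutsets and diameter [6]. Coding simulates noiseless protocols on bounded-degree networks with constant slowdown [7], and averaging over Gaussian links can nearly attain the diameter on several graph families [8]. These results on computation time concern its order of growth. To our knowledge, the leading constant, which is what distinguishes one topology of logarithmic diameter from another, has not been determined.

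We determine it for weak signals. We allow all linear protocols, including time-varying protocols with memory. We also allow all nonlinear protocols whose amplitude limits are fixed before the measurements are taken; data-independent schedules are a usual assumption in lower bounds for noisy networks, see [9]. Let $T(G,P)$ be the number of iterations needed on the graph $G$ at average power $P$, and put $q=k-1$. For either class of protocols we prove the following.

1. For every fixed $P>0$, the minimum of $T(G,P)$ over graphs of maximum degree $k$ is $(1+o(1))\log_qN$. Every sequence of graphs attaining it has $\gamma\to0$.
2. On non-bipartite Ramanujan graphs, $T(G,P)/\log_qN$ tends to $2$ as $N\to\infty$ and then $P\to0$. To first order, nothing beats collecting the data at one sensor and broadcasting the answer.
3. Between these extremes, we give a low-power lower bound that increases with the algebraic connectivity. It is attained whenever an associated growth rate is an integer.

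The mechanism is simple. At low power, only a small part of the network can communicate reliably at one time. Inside a small part of a Ramanujan graph, the number of measurements combined grows in the long run by at most $\sqrt q$ per iteration. A network made of loosely joined modules has small parts in which this factor is $q$, and the modules can work in turn.

Several tools are borrowed. The reduction to percolation follows Evans and Schulman [10] and Polyanskiy and Wu [11]. The role of $\sqrt q$ in small subgraphs of Ramanujan graphs goes back to Kahale [12]. Non-backtracking averaging appears in consensus propagation [13], and our analysis of it uses Lubetzky and Peres [14].

The paper is organized as follows. Section II collects the spectral tools. Section III defines the protocols and analyzes the noise. Section IV proves the lower bounds, and Section V gives the matching designs. Section VI concludes the paper. The Appendix converts linear protocols into amplitude-limited ones.

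## II. Algebraic Preliminaries

**Graph Laplacian.** The network is a simple graph $G$ with $N$ vertices, maximum degree at most $k$, and Laplacian $L$. A ball of radius $h$ has at most $3q^h$ vertices. Each link gives two directed *arcs*. Matrix norms are spectral norms, and $M_U$ is the principal submatrix of $M$ on $U$. We often use that $0\le M\le M'$ entrywise implies $\|M\|\le\|M'\|$.

The algebraic connectivity $\lambda_2(L)$ satisfies, for every vector $f$,
$$f^TLf\ge\lambda_2(L)\left(\|f\|^2-(\mathbf 1^Tf)^2/N\right).\tag{1}$$
We parametrize it by
$$a(\beta)=k-\beta-q/\beta,\qquad \sqrt q\le\beta\le q .$$
This function decreases strictly from $k-2\sqrt q$ to $0$.

**Spectral properties of regular graphs.** Call a $d$-regular graph *$\epsilon$-good* if every adjacency eigenvalue except the largest has absolute value at most $2\sqrt{d-1}+\epsilon$. The non-bipartite Ramanujan graphs are the $0$-good graphs. For $d=k$ they have $\lambda_2(L)\ge a(\sqrt q)$.

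**Result 1** (Friedman [15], Bollobás [16]). *Fix $d\ge3$, $\epsilon>0$, and $r$. For all large even $n$, there is an $\epsilon$-good $d$-regular graph on $n$ vertices with girth greater than $r$.*

Indeed, a uniformly random $d$-regular graph is $\epsilon$-good with probability tending to $1$, and its girth exceeds $r$ with probability bounded away from $0$.

**Non-backtracking walks.** An arc $e'$ *follows* $e$ if it starts where $e$ ends and is not the reverse of $e$. Put $B(e,e')=1$ in this case and $B(e,e')=0$ otherwise.

For a connected $d$-regular graph, [14, Prop. 3.1] shows that $B$ is unitarily similar to a block diagonal matrix. The blocks are the scalar $d-1$, scalars $\pm1$, and one triangular $2\times2$ block for each adjacency eigenvalue $\lambda\neq d$. That block has the roots of $z^2-\lambda z+d-1$ on its diagonal, and its off-diagonal entry has modulus at most $2(d-1)$. Taking powers of the blocks gives the following.

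**Result 2.** *Fix $d\ge3$ and $1<b'<d-1$. There are $\epsilon,C>0$ such that, on every $\epsilon$-good $d$-regular graph, the doubly stochastic matrix $R=B^T/(d-1)$ satisfies*
$$\|R^j-J\|^2\le C\,(b')^{-j},\qquad j\ge0,$$
*where $J$ is the orthogonal projection on the constant vectors.*

**Small sets.** Let $\Omega_h(u,v)$ be the number of non-backtracking walks of length at most $h$ from $u$ to $v$ in $G$.

**Lemma 3.** *Let $\sqrt q\le\beta<\beta_1<q$ and $h\ge1$. There is $\delta_h>0$, depending only on $k,\beta,\beta_1,h$, such that $\lambda_2(L)\ge a(\beta)$ and $|U|\le\delta_hN$ imply*
$$\|(\Omega_h)_U\|\le(2h+1)\beta_1^h .$$

*Proof:* Define polynomials by $p_0=1$, $p_1=x$, and $p_{i+1}=xp_i-qp_{i-1}$. If $z_1,z_2$ are the roots of $z^2-xz+q$, then $p_i(x)=\sum_{j=0}^iz_1^jz_2^{i-j}$. Hence, for every $z\ge\sqrt q$ and real $x$,
$$|p_i(x)|\le(i+1)z^i\quad\text{if } |x|\le z+q/z.\tag{2}$$
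Applied to the adjacency operator of the $k$-regular tree, $p_h+p_{h-1}$ gives the indicator of distance at most $h$.

The matrix $\tilde A=kI-L$ is symmetric, with nonnegative integer entries and row sums $k$. Label the root of the tree by $u$. Continue outward so that each vertex labeled $w$ has exactly $\tilde A(w,w')$ neighbors labeled $w'$. Then the $(u,v)$ entry of $(p_h+p_{h-1})(\tilde A)$ counts the vertices labeled $v$ within distance $h$ of the root. Distinct non-backtracking walks of $G$ lift to distinct paths from the root. Thus $\Omega_h\le(p_h+p_{h-1})(\tilde A)$ entrywise.

Choose $\delta>0$ with $(1-\delta)a(\beta)\ge a(\beta_1)$, and set $\delta_h=\delta/(3q^h)$. The $h$-neighborhood $U'$ of $U$ has at most $\delta N$ vertices. By (1) and Cauchy–Schwarz, the largest eigenvalue of $\tilde A_{U'}$ is at most $k-a(\beta_1)=\beta_1+q/\beta_1$. This matrix is nonnegative, so the same bound holds for its norm.

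Walks of length at most $h$ from $U$ stay in $U'$. Therefore the $U\times U$ block of $(p_h+p_{h-1})(\tilde A)$ is unchanged when $\tilde A$ is replaced by $\tilde A_{U'}$. Now apply (2) with $z=\beta_1$. ∎

## III. Distributed Inference

Subsection III-A states the detection problem. Subsection III-B reduces the effect of link noise to a counting problem.

### A. Distributed Detection

As in [1], sensor $v$ measures $y_v=\theta+\xi_v$. The $\xi_v$ are independent standard Gaussians, and the hypotheses $\theta=\mu$ and $\theta=-\mu$ are equally likely. A fusion center decides by the sign of the mean $\bar y$. Its error probability is $P_e=Q(\Delta)$, where $\Delta=\mu\sqrt N$ and $Q$ is the Gaussian tail function. We keep $\Delta>0$ fixed as $N\to\infty$.

In each of $T$ iterations, each arc can be used once. Its tail sends a real number $X$, and its head receives $Y=X+Z$, where $Z$ is a fresh standard Gaussian. The symbol $X$ depends on the sender's measurement and on the symbols it received in earlier iterations. At the end, each sensor decides by any rule based on what it has seen. Protocols may depend on the whole graph.

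We consider two classes.

- **Linear protocols.** Each $X$ is a linear form, with deterministic coefficients, in the sender's observations. The *energy* of the use is $E[X^2]$. The consensus iteration of [1], run over these links, is an example.
- **Amplitude-limited protocols.** Each $X$ is an arbitrary function of the sender's observations and of private or shared randomness, subject to $X^2\le\mathcal E$. The *energy* $\mathcal E$ may vary with the arc and the iteration, but it is fixed in advance.

The *power* of a protocol is its total energy divided by $kNT$.

Fix a target $\bar p$ with $P_e<\bar p<1/2$; the criterion in [1] corresponds to $\bar p=1.1P_e$. Let $T(G,P)$ be the least $T$ for which some protocol of power at most $P$ has error probability at most $\bar p$, averaged over the sensors. This defines one quantity for each class, and our theorems hold for both. Implied constants may depend on fixed parameters, but not on $N$ or $G$.

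### B. Noise Analysis

For linear protocols put $\eta(\mathcal E)=\mathcal E/(1+\mathcal E)$. For amplitude-limited protocols put $\eta(\mathcal E)=1-2Q(\sqrt{\mathcal E})$. In both cases $\eta$ is continuous, increasing, and concave, with $\eta(0)=0$ and $\eta<1$.

Declare each use *open* with probability $\eta(\mathcal E)$, where $\mathcal E$ is its energy, independently of the other uses. Let $C_v$ consist of $v$ and all sensors joined to $v$ by a path of open uses at strictly increasing times. Put
$$K=\frac1N\sum_vE|C_v| .$$

**Lemma 4.** *The average error probability is at least $Q(\mu\sqrt K)$. Hence a protocol that meets the target has $K\ge c_0N$, where $c_0=c_0(\Delta,\bar p)>0$.*

*Proof:* The function $x\mapsto Q(\mu\sqrt x)$ is convex and decreasing. It therefore suffices to show that sensor $v$ errs with probability at least $Q(\mu\sqrt{E|C_v|})$.

*Amplitude-limited protocols.* Let $\varphi$ be the standard Gaussian density. For $x^2\le\mathcal E$ we have $\varphi(y-x)\ge\varphi(|y|+\sqrt{\mathcal E})$, and the right side has integral $1-\eta(\mathcal E)$. So the channel can be realized in such a way that the output of a closed use ignores its input.

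Condition on the open uses and on all auxiliary randomness. These are independent of the hypothesis and the measurements. By induction on time, everything seen by $v$ is then a function of $(y_s)_{s\in C_v}$. Its conditional error probability is at least $Q(\mu\sqrt{|C_v|})$, and Jensen's inequality applies.

*Linear protocols.* We use the induction of [11], with Fisher information. Any set $\mathcal S$ of measurements and channel outputs is Gaussian, with mean $\theta\mathbf m$ and a nonsingular covariance $\Sigma$ that does not depend on $\theta$. Put $I(\mathcal S)=\mathbf m^T\Sigma^{-1}\mathbf m$. The best test based on $\mathcal S$ has error probability $Q(\mu\sqrt{I(\mathcal S)})$.

Define sets of sensors recursively. Let $C(y_s)=\{s\}$. For an output $Y$, let $\mathcal A$ be the sender's earlier observations, including its measurement. Put $C(Y)=C(\mathcal A)$ if the use is open and $C(Y)=\emptyset$ otherwise. For a set of variables, take the union. The observations of $v$ give $C_v$, so it is enough to prove
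$$I(\mathcal S)\le E|C(\mathcal S)|.$$

Equality holds if $\mathcal S$ contains only measurements. Otherwise, order the uses by time, breaking ties arbitrarily, and induct on the last output $Y=X+Z$ in $\mathcal S$. Let $\mathcal S'=\mathcal S\setminus\{Y\}$.

Given $\mathcal S'$, the symbol $X$ is Gaussian with some variance $\sigma^2\le\mathcal E$. Its conditional mean is a linear form in $\mathcal S'$ plus $g\theta$, for some constant $g$. Thus
$$I(\mathcal S)=I(\mathcal S')+\frac{g^2}{1+\sigma^2},\qquad I(\mathcal S'\cup\mathcal A)\ge I(\mathcal S')+\frac{g^2}{\sigma^2}.$$
If $\sigma=0$, nonsingularity forces $g=0$, and the last term is omitted. It follows that
$$I(\mathcal S)\le(1-\eta(\mathcal E))\,I(\mathcal S')+\eta(\mathcal E)\,I(\mathcal S'\cup\mathcal A).$$
The quantity $E|C(\cdot)|$ satisfies the same relation with equality, and both sets on the right contain only earlier outputs. This completes the induction. ∎

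Since $|C_v|\le3q^T$, every graph satisfies, at every power,
$$T(G,P)\ge\log_qN-O(1).\tag{3}$$

## IV. Number of Iterations: Lower Bounds

We now show that algebraic connectivity keeps a network from attaining (3).

**Theorem 5.** *Let $\sqrt q\le\beta<q$, and let $G$ have maximum degree at most $k$ and $\lambda_2(L)\ge a(\beta)$. For both protocol classes of Subsection III-A, the following hold.*

1. *For every $\epsilon>0$ there is $P_0=P_0(k,\beta,\epsilon)>0$ such that, for $P\le P_0$,*
$$T(G,P)\ge\log_{\beta+\epsilon}N-O(1).$$
2. *For every $P<\infty$ there is $c=c(k,\beta,P)>0$ such that*
$$T(G,P)\ge(1+c)\log_qN-O(1).$$

*Proof of part 1:* Choose $\beta<\beta_1<\min(\beta+\epsilon,q)$. Then choose $h$ with $(2h+1)\beta_1^h\le\frac12(\beta+\epsilon)^h$, and take $\delta_h$ from Lemma 3. Divide time into $\lceil T/h\rceil$ blocks of length $h$, adding idle iterations if necessary.

Let $G_j$ consist of the links that have an open use in block $j$, and let $U_j$ be the set of their endpoints. Put $M_j(u,v)=1$ if $u$ and $v$ are within distance $h$ in $G_j$, and $M_j(u,v)=0$ otherwise. Following an open path block by block gives
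$$\sum_v|C_v|\le\mathbf 1^TM_1M_2\cdots M_{\lceil T/h\rceil}\mathbf 1\le N\prod_j\|M_j\|.\tag{4}$$

We always have $\|M_j\|\le3q^h$. Moreover, $M_j$ is the direct sum of an identity matrix and a matrix bounded entrywise by $(\Omega_h)_{U_j}$. Let $s_j$ be the expected number of open uses in block $j$, so that $E|U_j|\le2s_j$. Lemma 3 and Markov's inequality give
$$E\|M_j\|\le(2h+1)\beta_1^h+\frac{6q^hs_j}{\delta_hN}.$$

By concavity of $\eta$, the average of the $s_j$ is at most $kNh\,\eta(P)$. The blocks are independent, so (4) and the arithmetic–geometric mean inequality yield
$$K\le\left((2h+1)\beta_1^h+\frac{6khq^h}{\delta_h}\,\eta(P)\right)^{\lceil T/h\rceil}.$$
For small $P$ this is at most $(\beta+\epsilon)^{T+h}$. Lemma 4 finishes the proof. ∎

At higher power, most links may open in every block. We then use the fact that a fast path can rarely wait.

*Proof of part 2:* Choose $\beta_1\in(\beta,q)$ and $h$ with $k(2h+1)\beta_1^h\le q^h/2$, and take $\delta_h$ from Lemma 3. Call a use *loud* if its energy exceeds $\mathcal E_0$. Call an iteration *crowded* if it has more than $\delta_hN/2$ loud uses. There are at most $2kPT/(\mathcal E_0\delta_h)$ crowded iterations. Fix $\mathcal E_0$ so that this is at most $T/(4(h+1))$, and put $\eta_0=\eta(\mathcal E_0)<1$.

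Let $D_t$ be the diagonal matrix, indexed by arcs, of the opening probabilities at time $t$. Fix times $t_1<\dots<t_\ell$ with $\ell\ge T/2$. The expected number of non-backtracking walks whose $i$th arc is open at time $t_i$, for every $i$, is
$$\mathbf 1^TD_{t_1}BD_{t_2}\cdots BD_{t_\ell}\mathbf 1.\tag{5}$$
Here $\|D_t\|\le1$ and $\|B\|\le q$.

Split the times into consecutive groups of $h+1$. At least $T/(4(h+1))-1$ complete groups contain no crowded iteration. For such a group, let $\Pi$ and $\Pi'$ project on the loud arcs at its first and last times. The group's factor in (5) is entrywise at most
$$\big(\eta_0I+(1-\eta_0)\Pi\big)\,B^h\,\big(\eta_0I+(1-\eta_0)\Pi'\big).\tag{6}$$

Let $U$ consist of the heads of the arcs selected by $\Pi$ and the tails of those selected by $\Pi'$. Then $|U|\le\delta_hN$. We have $B^h(e,e')\le\Omega_h(\operatorname{head}e,\operatorname{tail}e')$, and at most $k$ arcs share a given head or a given tail. Lemma 3 therefore gives
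$$\|\Pi B^h\Pi'\|\le k\|(\Omega_h)_U\|\le q^h/2 .$$
Expanding (6), its norm is at most $q^h\left(1-(1-\eta_0)^2/2\right)$. Consequently, (5) is $O(Nq^Te^{-c_1T})$ for some $c_1=c_1(k,\beta,P)>0$.

Choose $\tau\in(0,1/2)$ so small that at most $e^{c_1T/2}$ sets of times have size exceeding $(1-\tau)T$. At most $3Nq^{(1-\tau)T}$ ordered pairs of sensors are within distance $(1-\tau)T$. Every other pair $(s,v)$ with $s\in C_v$ is joined, after erasing loops, by an open non-backtracking walk with more than $(1-\tau)T$ arcs. Summing (5) over the sets of times gives
$$K=O\left(q^{(1-\tau)T}+q^Te^{-c_1T/2}\right).$$
Both exponential rates are smaller than $q$, and Lemma 4 applies. ∎

**Corollary 6.** *Fix $P$. If graphs of maximum degree at most $k$ satisfy $T(G,P)=(1+o(1))\log_qN$, then $\lambda_2(L)\to0$ and $\gamma\to0$.*

*Proof:* If $\lambda_2(L)$ does not tend to zero, then $\lambda_2(L)\ge a(\beta)$ along a subsequence for some fixed $\beta<q$. This contradicts part 2. Also $\lambda_N(L)\ge2$, so $\gamma\le\lambda_2(L)/2$. ∎

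## V. Topology Design

Subsection V-A develops the components of our protocols. The remaining subsections apply them to Ramanujan graphs, modular graphs, and graphs of prescribed connectivity.

### A. Noisy Averaging Algorithms

To deliver a value $x$ over a link with noise variance $\nu$, a sensor sends $X=x/\sqrt\nu$ and the receiver rescales. The *load* of a link is the sum of $\operatorname{var}X$ over its uses.

Call a sequence of linear protocols *accurate* if two conditions hold. First, all but $o(N)$ sensors end with a linear statistic $F_v$ such that $\operatorname{var}(F_v-\bar y)=o(1/N)$, uniformly in $v$. Second, all coefficients used by the sensors are nonnegative.

**Lemma 7.** *Suppose an accurate protocol has $T=\Theta(\ln N)$ iterations. Then, in both classes and for large $N$, the target can be met in $T$ iterations, with each link spending energy $O(\ln\ln N)$ times its load. In particular, if the total load is $O(N\sqrt{\ln N}\ln\ln N)$, then $T(G,P)\le T$ for every fixed $P>0$ and all large $N$.*

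The proof is in the Appendix.

**Forests.** The first component collects and distributes values.

**Lemma 8.** *Take a rooted forest of depth $D$ and positive numbers $w_1,\dots,w_D$ with sum $w\le1$. Each of the following takes $D$ iterations and puts load at most $2/w_j$ on each link at depth $j$.*

1. *Each root learns the sum of the measurements in its tree, with added noise of variance at most $w$ times the size of the tree.*
2. *Each root delivers a value of variance at most $V$ to its whole tree, with added noise of variance at most $wV$.*

*Proof:* For part 1, a vertex at depth $j$ whose subtree has $s$ vertices forwards its partial sum with noise variance $w_js$. Subtrees at the same depth are disjoint. So the noise accumulated inside its subtree has variance at most $ws$, and the partial sum has variance at most $2s$. For part 2, use noise variance $w_jV$ at depth $j$. ∎

**Non-backtracking averaging.** The second component runs on a $d$-regular graph $\Gamma$ with $n$ vertices. Suppose the measurements are partitioned into cells of sizes $N_u$, one for each vertex $u$ of $\Gamma$. Vertex $u$ holds $s_u$, the sum over its cell plus independent noise of variance at most $N_u/S$. Put $\kappa=(n/N)\max_uN_u$.

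Fix $1<b<d-1$, and set
$$t=\lfloor\log_bn\rfloor,\qquad \nu_i=\frac{n}{NS}\,b^{-i}.$$
The state $\mathbf x(i)$ is indexed by the arcs of $\Gamma$, and $x_e(i)$ is held by the tail of $e$. The iteration is
$$x_e(0)=\frac nN\,s_{\operatorname{tail}e},\qquad \mathbf x(i+1)=R\big(\mathbf x(i)+\boldsymbol\zeta(i)\big).\tag{7}$$
One step requires sending $x_e(i)$ along each arc $e$. The transmission noises $\zeta_e(i)$ are independent and centered, with variance $O(\nu_i)$.

**Lemma 9.** *There is $\epsilon=\epsilon(d,b)>0$ with the following property. Suppose $\Gamma$ is $\epsilon$-good, $n\to\infty$, $S\to\infty$, and $\kappa=n^{o(1)}$. Then $\operatorname{var}(x_e(t)-\bar y)=o(1/N)$ uniformly in $e$. For $i\le t$, the ratio $\operatorname{var}x_e(i)/\nu_i$ is $O(\kappa S)$ for every $e$, and $O(S)$ on average over $e$.*

*Proof:* Apply Result 2 with some $b'\in(b,d-1)$, and write
$$\mathbf x(i)=J\mathbf x(0)+(R^i-J)\mathbf x(0)+\sum_{j<i}R^{i-j}\boldsymbol\zeta(j).$$

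Each entry of the first term is $\bar y$ plus noise of variance at most $1/(NS)$.

The covariance of $\mathbf x(0)$ has norm at most $2d\kappa n/N$ and trace at most $2dn^2/N$. So each entry of the second term has variance $O\big(\kappa(n/N)(b')^{-i}\big)$. On average over the $dn$ arcs, the factor $\kappa$ can be dropped.

Each row of $R^j$ has squared norm $O\big(1/n+(b')^{-j}\big)$. Since $1<b<b'$, each entry of the third term has variance
$$O\Big(\sum_{j<i}\nu_j\big(1/n+(b')^{j-i}\big)\Big)=O\Big(\frac1{NS}+\nu_i\Big).$$

For $i\le t$ we have $1/N\le S\nu_i$, which gives the bounds on the ratios. At $i=t$ we have $\nu_t\le b/(NS)$ and $\kappa n(b')^{-t}\to0$, which gives the first assertion. ∎

If the power tends to infinity, Lemma 9 applies to a Ramanujan graph with $\Gamma=G$ and $S$ proportional to $P$. It gives a linear protocol with $(1+o(1))\log_qN$ iterations. The loss found next is thus caused by the power limit.

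### B. Ramanujan Graphs

**Theorem 10.** *Let $G_N$ be non-bipartite $k$-regular Ramanujan graphs. For every fixed $P>0$ and both protocol classes,*
$$T(G_N,P)\le2\log_qN+O(\ln\ln N).$$
*Consequently,*
$$\lim_{P\to0}\liminf_{N\to\infty}\frac{T(G_N,P)}{\log_qN}=\lim_{P\to0}\limsup_{N\to\infty}\frac{T(G_N,P)}{\log_qN}=2 .$$

*Proof:* Fix a root and put $D=\lceil\log_qN+3\log_q\ln N\rceil$. Almost all vertices lie within distance $D$ of the root [14]; we recall the argument. Let $A$ be the adjacency matrix. By (2), the root's row of $p_D(A)$ differs from the constant vector with entries $p_D(k)/N\ge q^D/N$ by a vector of norm at most $(D+1)q^{D/2}$. This row vanishes beyond distance $D$. Hence at most $N^2(D+1)^2q^{-D}=o(N)$ vertices lie beyond that distance.

On a breadth-first tree of depth $D$, use Lemma 8 to collect the sum, divide it by $N$, and distribute the result. Take $w_j=(\ln N)^{-2}$ for $j\le\log_qN-3\log_q\ln N$, and $w_j=(\ln N)^{-1/2}$ at the remaining $O(\ln\ln N)$ depths. Then $w=o(1)$, so the protocol is accurate.

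The first range of depths contains $O(N/\ln^3N)$ links. So the total load is $O(N\sqrt{\ln N})$, and Lemma 7 gives $T(G_N,P)\le2D$. The limits follow from part 1 of Theorem 5 with $\beta=\sqrt q$. ∎

### C. Modular Graphs: An Optimal Construction

**Theorem 11.** *Fix $k\ge3$ and $\epsilon>0$. For all large $N$, there is a connected graph with $N$ vertices and maximum degree $k$ on which the target is met, in both protocol classes, within $(1+\epsilon)\log_qN$ iterations. Every link spends total energy $O(\sqrt{\ln N}(\ln\ln N)^2)$. Consequently, for every fixed $P>0$,*
$$\min_GT(G,P)=(1+o(1))\log_qN,$$
*where the minimum is over graphs with $N$ vertices and maximum degree at most $k$.*

*Proof:* Choose $1<b<q$ and an integer $r\ge1$ such that $(1+2/r)/\ln b<(1+\epsilon)/\ln q$. Put
$$m=\lceil\sqrt{\ln N}\rceil,\qquad n=2\lfloor N/(4m)\rfloor,\qquad S=\ln\ln N .$$
By Result 1, take a $k$-regular graph $\Gamma$ on $n$ vertices that has girth greater than $r$ and is good enough for Lemma 9.

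*The graph.* Choose a maximal set of edges of $\Gamma$ at mutual distance at least $r$, and call them *ports*. Every vertex is within distance $r$ of a port. The number of ports is therefore between $n/(6q^r)$ and $n/2$.

Take $m$ copies of $\Gamma$ with the ports deleted. These are the *modules*, and $u_j$ denotes the copy of $u$ in module $j$. Arrange the remaining $N-mn$ sensors in paths of nearly equal size, one for each port. Call these paths *spines*. Each spine has at least $2m$ and at most $O(m)$ vertices.

For each port $\{u,v\}$ and each $j$, join $u_j$ and $v_j$ to vertices $2j-1$ and $2j$ of its spine, respectively. The resulting graph is connected. Module vertices have degree $k$, and spine vertices have degree at most $3$. Each module, with its spine segments, is a copy of $\Gamma$ in which the ports have become paths of length $3$.

*Collection and distribution.* For any chosen module, there is a spanning forest rooted at its vertices whose trees have $O(m)$ vertices. To build it, attach each spine to one of its neighbors in the chosen module. In every other module, attach the vertices to the spines by a breadth-first forest.

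Use Lemma 8, with $w_j=1/(DS)$ and $D=O(m)$, to collect the measurements in module $1$. This gives $\kappa=O(1)$. At the end, each vertex of module $m$ distributes one of its values $x_e(t)$ in the same way. These two phases take $O(m)$ iterations and put load $O(mS)$ on each link.

*Averaging.* Divide the $t$ steps of (7) into $m$ epochs of at most $\lceil t/m\rceil$ steps. Run epoch $j$ in module $j$. Send each value $x_e(i)$ as soon as it is available, using noise variance $\nu_i$ on every physical hop.

Suppose the epoch starts at step $i_0$. The time at which $x_e(i)$ becomes available is the greatest physical length of a non-backtracking walk of $i-i_0$ arcs that can be followed by $e$. This time increases strictly with $i$, because such walks extend backward. Hence no physical arc is needed twice in one iteration.

Between two port crossings, a non-backtracking walk has at least $r$ arcs. This follows from the separation of the ports and from the girth. An epoch of $h$ steps therefore takes at most $h+2(h/r+1)$ iterations.

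*Changing modules.* Between epochs, move each value held by $u_j$ to $u_{j+1}$ through the nearest spine, again with noise variance $\nu_i$ per hop. These routes have bounded length, and each link lies on a bounded number of them. They split into a bounded number of link-disjoint families, so the transfer takes $O(1)$ iterations.

*Totals.* Each $x_e(i)$ acquires independent noise of total variance $O(\nu_i)$. By Lemmas 8 and 9, the protocol is accurate. Its length is at most
$$(1+2/r)\,t+O(m)\le(1+\epsilon)\log_qN .$$
Each link serves at most one epoch and a bounded number of transfers. Its load is
$$O\big((t/m+m)S\big)=O(\sqrt{\ln N}\ln\ln N).$$
Lemma 7 gives the energy bound, and (3) gives the matching lower bound. ∎

The construction meets the power limit on every link separately, averaged over time. The lower bounds assume only a limit on the network average.

### D. Graphs of Prescribed Connectivity

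We next show that part 1 of Theorem 5 is sharp at every integer $\beta$. We plant a small subgraph in an expander, an idea used for other purposes in [12] and [17].

**Theorem 12.** *Let $\beta$ be an integer with $\sqrt q\le\beta<q$, and fix $\epsilon,P>0$. For all large even $N$, there is a graph with $N$ vertices and maximum degree $k$ such that, for both protocol classes,*
$$\lambda_2(L)\ge a(\beta)-\epsilon,\qquad T(G,P)\le(1+\epsilon)\log_\beta N .$$

*Proof:* We may assume $\epsilon<a(\beta)/2$. Put $d=\beta+1$, and choose $1<b<\beta$ with $1/\ln b<(1+\epsilon)/\ln\beta$. Let $r$ be a large constant. Take an $(\epsilon/2)$-good $k$-regular graph $G_0$ on $N$ vertices with girth greater than $2r+1$.

Greedily choose a set $V_0$ of vertices at mutual distance greater than $\sqrt{\ln N}$, of even size $n=\Theta(Nq^{-\sqrt{\ln N}})$. Delete $d$ edges at each vertex of $V_0$. Then place on $V_0$ a $d$-regular graph $\Gamma$ that is good enough for Lemma 9. Call the result $G$, and put $\tilde A=kI-L$.

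*Connectivity.* Let $\rho(v)$ be the distance from $v$ to $V_0$ in $G_0$. The set $U=\{\rho\le r\}$ has $o(N)$ vertices and induces disjoint trees in $G_0$. The positive vector $g=\beta^{-\rho}$ satisfies $\tilde A_Ug\le(\beta+q/\beta)g$. Indeed, the ratio $(\tilde A_Ug)_v/g_v$ is:

- $d+(k-d)/\beta=\beta+q/\beta$ on $V_0$;
- at most $\beta+q/\beta$ at a vertex that kept its parent;
- at most $1+q/\beta$ at a vertex that lost its parent.

Hence $\|\tilde A_U\|\le\beta+q/\beta$.

We now use the IMS localization formula [18]. Let $\alpha_v$ be $0$ for $\rho(v)\le1$, equal to $\pi/2$ for $\rho(v)\ge r$, and linear in $\rho(v)$ in between. For a unit vector $f\perp\mathbf 1$, put $f'=f\cos\alpha$ and $f''=f\sin\alpha$. Then
$$f^T\tilde Af-f'^T\tilde Af'-f''^T\tilde Af''=\sum_{u,v}\tilde A(u,v)f_uf_v\big(1-\cos(\alpha_u-\alpha_v)\big)\le\frac{k\pi^2}{8(r-1)^2}.$$

The vector $f'$ is supported in $U$. The vector $f''$ vanishes wherever $G$ differs from $G_0$. It equals $f$ outside $U$, so $(\mathbf 1^Tf'')^2\le|U|$. Thus
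$$f''^T\tilde Af''\le(2\sqrt q+\epsilon/2)\|f''\|^2+k|U|/N .$$
Since $2\sqrt q\le\beta+q/\beta$ and $\|f'\|^2+\|f''\|^2=1$, we obtain $f^T\tilde Af\le\beta+q/\beta+\epsilon$ for large $r$ and $N$. This is the claimed bound on $\lambda_2(L)$.

*Protocol.* By (1), every vertex set $W$ has at least $\frac{\lambda_2(L)}{2k}\min(|W|,N-|W|)$ outside neighbors. So a breadth-first forest rooted at $V_0$, of some depth $D=O(\sqrt{\ln N})$, covers $N'=N-o(N)$ sensors. Its trees have size $n^{o(1)}$. The mean of the covered measurements differs from $\bar y$ by a variable of variance $1/N'-1/N=o(1/N)$.

Take $S=\ln\ln N$ and $w_j=1/(DS)$. Collect along the forest, run (7) on $\Gamma$ with $N'$ in place of $N$, and distribute. By Lemmas 8 and 9, this protocol is accurate. It takes at most $\log_bN+2D$ iterations, and its total load is $O(NDS+ntS)=O(N\sqrt{\ln N}\ln\ln N)$. Lemma 7 applies. ∎

**Numerical example.** Take $k=18$, the degree used in the experiments of [1]. The table gives the best low-power constant $T/\log_{17}N$ among graphs whose algebraic connectivity is asymptotically at least $a(\beta)$. The entries are limits, with $N\to\infty$ first, and are not predictions for networks of the sizes simulated there.

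| $\beta$ | $\sqrt{17}$ (Ramanujan) | 5 | 8 | 12 | 17 (modular) |
|---|---|---|---|---|---|
| $a(\beta)$ | 9.75 | 9.60 | 7.88 | 4.58 | 0 |
| $\ln17/\ln\beta$ | 2 | 1.76 | 1.36 | 1.14 | 1 |

## VI. Conclusion

We studied weak-signal detection over Gaussian links, using linear protocols or arbitrary protocols with scheduled amplitude limits. At every fixed power, the optimal number of iterations on graphs of maximum degree $k$ is $(1+o(1))\log_{k-1}N$. Modular graphs attain it, and no family with eigenratio bounded away from zero does. In the low-power limit, non-bipartite Ramanujan graphs need twice as long.

Our lower bounds, apart from the distance bound (3), do not cover nonlinear protocols that are constrained only in expected power. In such protocols a sensor can transmit rarely and loudly, so its silence also carries information. We leave open whether the factor of two persists for them. We also leave open the exact constant for Ramanujan graphs at a given positive power.

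## Appendix

*Proof of Lemma 7:* Let $P_0$ and $E_0$ refer to the auxiliary law with $\theta=0$. For a given protocol, the likelihood ratio of either hypothesis with respect to $P_0$ has second moment $e^{\Delta^2}$. By Cauchy–Schwarz, events of $P_0$-probability $o(1)$ have probability $o(1)$ under both hypotheses.

Under $P_0$, the variable $\sqrt N\bar y$ is standard Gaussian. So any statistic $F$ with $E_0(F-\bar y)^2=o(1/N)$ has the sign of $\bar y$ with probability $1-o(1)$. Deciding by that sign gives error probability $P_e+o(1)$. An accurate protocol therefore meets the target.

For the linear class, let $c_s$ be the total coefficient of $y_s$ in a symbol $X$. Then $(EX)^2\le\mu^2N\sum_sc_s^2\le\Delta^2\operatorname{var}X$. Hence the energy is at most $1+\Delta^2$ times the load.

For the amplitude-limited class, discard symbols that are identically zero. Let each sensor apply the same linear forms as before, but clip each outgoing symbol at $\pm2\sigma\sqrt{\ln T}$. Here $\sigma^2$ is the variance of that symbol in the linear protocol. The energy is then $4\ln T$ times the load.

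It remains to compare a final statistic $F$ with its counterpart $\tilde F$ in the clipped protocol. Under $P_0$, every variable in either protocol is an odd, piecewise linear function of the independent Gaussians $\xi$ and $Z$. In particular, it has mean zero.

In the linear protocol, each partial derivative is a sum of nonnegative weights over chains of at most $T$ uses. In the clipped protocol, it is almost everywhere the same sum, restricted to chains on which no clipping occurs. So the value of a symbol just before clipping is $\sigma$-Lipschitz. By Gaussian concentration [19], it is clipped with probability at most $2e^{-2\ln T}=2/T^2$. A given chain therefore meets a clipping with probability at most $2/T$.

For each Gaussian coordinate $i$, it follows that
$$0\le\partial_i(F-\tilde F)\le\partial_iF,\qquad E_0\,\partial_i(F-\tilde F)\le\frac2T\,\partial_iF,$$
where $\partial_iF$ is a constant. The Gaussian Poincaré inequality [19] now gives
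$$E_0(F-\tilde F)^2\le\sum_iE_0\big(\partial_i(F-\tilde F)\big)^2\le\frac2T\sum_i(\partial_iF)^2=\frac2T\operatorname{var}F=o(1/N).$$
Thus $E_0(\tilde F-\bar y)^2=o(1/N)$, and the clipped protocol meets the target.

Finally, under the stated bound on the total load, the power in either class is $O\big((\ln\ln N)^2/\sqrt{\ln N}\big)$, which tends to zero. ∎
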